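\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Gap}{\widetilde{\mathrm{Gap}}}

\title{On the Convergence Rate for Misspecified Variational Inequalities with Nonlinear Constraints: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider monotone variational inequalities whose operator and convex constraints involve a parameter that is learned while the problem is being solved. Dey, Ahmadi, Yazdandoost Hamedani and Jalilzadeh showed that a single-loop augmented Lagrangian method reduces both infeasibility and a relaxed Minty gap at the ergodic rate $\mathcal O(1/K)$. We give a short, self-contained proof of this theorem for the same algorithm and step-sizes. The penalty term is evaluated at the current parameter estimate, where it is exactly a multiple of the increment of the squared multiplier norm. Summing then controls the gap, the multipliers and the infeasibility together. The proof allows any penalty parameter and any summable learning error. It also yields three corrections to the printed constants, and examples show that none of them can be omitted.
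\end{abstract}

\noindent\textbf{Keywords:} Variational inequalities, augmented Lagrangian, misspecification, virtual queues

\section{Introduction}
Variational inequalities (VIs) are a common language for convex programs, saddle point problems and equilibrium models \cite{FP}. A VI is \emph{misspecified} when its data depend on a parameter that is available only through improving estimates. The problem studied here is to find $x^*\in\mathcal X(\theta^*)$ with
\begin{equation}\label{eq:VI}\tag{Misspecified VI}
\ip{F(x^*,\theta^*)}{y-x^*}\ge0\qquad\forall y\in\mathcal X(\theta^*),
\end{equation}
where $\mathcal X(\theta^*)\triangleq\{x\in X: f_j(x,\theta^*)\le0,\ j=1,\dots,J\}$. The unknown $\theta^*\in\Theta$ solves a second VI,
\begin{equation}\label{eq:learn}
\ip{H(\theta^*)}{\vartheta-\theta^*}\ge0\qquad\forall\vartheta\in\Theta .
\end{equation}
Dey et al.\ \cite{DAHJ} proposed a method that takes one step in the decision variable, the multiplier and the parameter per iteration. Their main result \cite[Theorem 4.5]{DAHJ} is an $\mathcal O(1/K)$ rate for the averaged iterates. Our purpose is to simplify its proof.

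\subsection{Literature Review}
\textbf{Constrained Minimization.} Aybat, Ahmadi and Shanbhag \cite{AAS} analyzed inexact augmented Lagrangian schemes with misspecified constraints. For known data, Xu \cite{Xu} proved an $\mathcal O(1/K)$ rate for the linearized augmented Lagrangian method. His proof estimates the smoothness of the penalty, compares the multiplier with an arbitrary test vector, and bounds the iterates by induction. Yu and Neely \cite{YN} obtained the same rate for a different method by treating the multiplier as a \emph{virtual queue}. The queue dominates the accumulated constraint values, and duality and induction then bound the queue \cite[Lemmas 5, 7 and 9]{YN}. For an online proximal method, Liu, Xiao and Zhang \cite[proof of Lemma 1]{LXZ} used the fact that the penalty at the new iterate is a difference of squared multiplier norms.

\textbf{Variational Inequality Problems.} Misspecified VIs over known feasible sets were studied in \cite{JS,AS}. VIs with known functional constraints were studied in \cite{AJY,BDK,WLO}, of which \cite{AJY} uses an augmented Lagrangian. The reflected operator step, and the energy function used to analyze it, are due to Malitsky and Tam \cite{MT}. The only earlier proof of the present theorem that we know of is the one in \cite{DAHJ}.

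\subsection{Research Gap and Our Contribution}
The proof in \cite{DAHJ} follows the pattern of \cite{Xu,AJY}. It evaluates the penalty at $\theta^*$, although the multiplier is updated with the estimate $\theta_k$. This mismatch leads to a case analysis over active and inactive constraints. It also produces an error involving the next multiplier, which is absorbed by a weighted recursion under additional hypotheses.

We keep the penalty at $\theta_k$. The identity used in \cite{LXZ} then holds exactly, and in the one-step estimate the parameter in the penalty has to be changed only at a fixed comparison point. The queue argument of \cite{YN} removes the need for a test multiplier, and the energy of \cite{MT} handles the operator. These devices are known; our contribution is to combine them into a short proof for this algorithm. Table~\ref{tab} lists what is saved. No lemma of \cite{DAHJ} and no convergence theorem is invoked.

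\begin{table}[H]
\centering\small
\caption{The two proofs, with $\delta_k=\|\theta_k-\theta^*\|$.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
 & Dey et al.\ \cite{DAHJ} & This paper\\ \hline
Multiplier step & active/inactive case analysis & identity \eqref{eq:drift}\\ \hline
Test multiplier & carried through the proof & none\\ \hline
Multiplier bound & weighted recursion, induction & completing a square, induction\\ \hline
Learning error & $\sum\delta_k<\infty$, $\sum(k+1)^2\delta_k^2<\infty$ & $\sum\delta_k<\infty$\\ \hline
Penalty parameter & one prescribed value & any $\rho>0$\\ \hline
$\nabla_x\Phi_\rho$ Lipschitz in $\theta$ & used & not used\\ \hline
\end{tabular}
\end{table}

\subsection{Motivating Example}
Moving the gradient of the penalty from $\theta_k$ to $\theta^*$ takes more regularity than the standing assumptions provide. Let $\psi$ be smooth and compactly supported, with $|\psi''|\le1$ and $\psi'(0)\ne0$. On $X=[-1,1]$ and $\Theta=[0,1]$, with $\theta^*=0$, put
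\[
f(x,\theta)=\tfrac12x^2-\tfrac14+\theta\,\psi(x/\sqrt\theta),
\]
the last term being zero at $\theta=0$. This constraint is convex and uniformly smooth in $x$, Lipschitz in $\theta$, and strictly feasible at $\theta^*$. Yet $\partial_xf(0,\theta)=\sqrt\theta\,\psi'(0)$ is not Lipschitz in $\theta$. Our proof compares only \emph{values} of $f$ at different parameters, so it covers this example.

\paragraph{Outline of the paper:}
Sections~\ref{sec:prelim} and~\ref{sec:method} recall the setting and the algorithm. Section~\ref{sec:analysis} states the results, and Appendices~\ref{app:basic}--\ref{app:thm} contain the whole convergence proof. Section~\ref{sec:examples} and Appendix~\ref{app:cor} serve only to compare constants with \cite{DAHJ}.

\section{Preliminaries and Assumptions}\label{sec:prelim}
\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\Pi_X$ for projection onto $X$, and $\one$ for the all-ones vector. Vector inequalities and the positive part $[\cdot]_+$ are componentwise. The Jacobian of $f=(f_1,\dots,f_J)$ in $x$ is $\mathbf Jf$.

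The hypotheses are those of \cite[Assumption 2.1]{DAHJ}.

\begin{assumption}\label{ass}
The sets $X\subset\R^n$ and $\Theta\subset\R^m$ are nonempty, convex and compact, and the following hold on $X\times\Theta$.
\begin{enumerate}
\item[(i)] $F$ is monotone and $L_{F,x}$-Lipschitz in $x$, and $L_{F,\theta}$-Lipschitz in $\theta$.
\item[(ii)] $H$ is $L_H$-Lipschitz and $\mu_H$-strongly monotone.
\item[(iii)] Each $f_j$ is convex, differentiable and $L_{f,x}$-Lipschitz in $x$, and $L_{f,\theta}$-Lipschitz in $\theta$. Its gradient $\nabla_xf_j$ is $L_{\nabla f,x}$-Lipschitz in $x$.
\item[(iv)] Some $\hat x\in X$ has $f_j(\hat x,\theta^*)<0$ for every $j$.
\end{enumerate}
\end{assumption}

As in \cite{DAHJ}, the step-size rule uses the finite constants $D_f\triangleq\sup_{X\times\Theta}\|[f]_+\|$ and $M_{\nabla f}\triangleq\sup_{X\times\Theta}\|\mathbf Jf\|$. Set
\[
C_1\triangleq\sqrt J\,(L_{\nabla f,x}D_f+L_{f,x}M_{\nabla f}),\qquad
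C_2\triangleq\sqrt J\,L_{\nabla f,x},\qquad
\ell\triangleq\sqrt J\,L_{f,\theta}.
\]

\begin{definition}[Augmented Lagrangian penalty \cite{Roc}]
For $\rho>0$ and $\lambda\in\R^J_+$, let
\[
\Phi_\rho(x,\lambda,\theta)\triangleq\frac{\|[\lambda+\rho f(x,\theta)]_+\|^2-\|\lambda\|^2}{2\rho}.
\]
\end{definition}
This is the function written piecewise in \cite[Definition 2.1]{DAHJ}. It is convex in $x$, because $t\mapsto[t]_+^2$ is convex and nondecreasing.

\begin{proposition}[Lagrange multiplier]
Under Assumption~\ref{ass}, there are a solution $x^*$ of \eqref{eq:VI} and a vector $\lambda^*\in\R^J_+$ such that
\begin{equation}\label{eq:kkt}
\ip{F(x^*,\theta^*)}{x-x^*}+\ip{\lambda^*}{f(x,\theta^*)}\ge0\qquad\forall x\in X.
\end{equation}
\end{proposition}
\begin{proof}
A continuous VI on a nonempty compact convex set has a solution \cite[Corollary 2.2.5]{FP}. For such a solution, $\ip{F(x^*,\theta^*)}{x-x^*}$ has minimum $0$ over $x\in\mathcal X(\theta^*)$. Under Slater's condition, a finite optimal value of a convex program equals the infimum over $X$ of its Lagrangian for some $\lambda^*\ge0$ \cite[Section 8.3, Theorem 1]{Lue}.
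\end{proof}
We fix any such pair. Every KKT pair qualifies, by convexity and complementary slackness.

\section{The Method}\label{sec:method}
Algorithm~\ref{alg} is the method of \cite{DAHJ}, with constant $\gamma$ and $\rho$ as in their theorem.

\begin{algorithm}[H]
\caption{ALM-Misspecified VI \cite{DAHJ}}\label{alg}
\begin{algorithmic}[1]
\State Choose $x_0\in X$, $\theta_0\in\Theta$ and $\gamma,\rho,\eta_k>0$.
\State Set $x_{-1}=x_0$, $\theta_{-1}=\theta_0$, $\lambda_0=0$.
\For{$k=0,1,2,\dots$}
\State $r_k=F(x_k,\theta_k)-F(x_{k-1},\theta_{k-1})$
\State $x_{k+1}=\Pi_X\big[x_k-\gamma\big(F(x_k,\theta_k)+r_k+\nabla_x\Phi_\rho(x_k,\lambda_k,\theta_k)\big)\big]$
\State $\lambda_{k+1}=[\lambda_k+\rho f(x_{k+1},\theta_k)]_+$
\State $\theta_{k+1}=\Pi_\Theta[\theta_k-\eta_kH(\theta_k)]$
\EndFor
\end{algorithmic}
\end{algorithm}

The output is $\bar x_K\triangleq\frac1K\sum_{k=1}^Kx_k$. It is judged by its infeasibility $\one^\top[f(\bar x_K,\theta^*)]_+$ and by the relaxed gap
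\[
\Gap_\epsilon(\bar x_K)\triangleq\sup\big\{\ip{F(x,\theta^*)}{\bar x_K-x}:\ x\in X,\ \one^\top[f(x,\theta^*)]_+\le\epsilon\big\}.
\]
Lines 5 and 6 involve the same function $\Phi_k\triangleq\Phi_\rho(\cdot,\lambda_k,\theta_k)$. Line 5 uses its gradient, and line 6 gives its value at the new iterate:
\begin{equation}\label{eq:drift}
\Phi_k(x_{k+1})=\frac{\|\lambda_{k+1}\|^2-\|\lambda_k\|^2}{2\rho}.
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}
Throughout, Assumption~\ref{ass} holds, $\rho>0$ is arbitrary, and the learning errors $\delta_k\triangleq\|\theta_k-\theta^*\|$ satisfy $S\triangleq\sum_{k\ge0}\delta_k<\infty$. Then $S_2\triangleq\sum_{k\ge0}\delta_k^2$ is finite too. For a prospective bound $\Lambda\ge0$ on the multipliers, the step-size condition is
\begin{equation}\label{eq:step}
1/\gamma\ \ge\ \rho C_1+C_2\Lambda+2L_{F,x}+L_{F,\theta}.
\end{equation}
Put $h(t)\triangleq\Lambda t+\frac\rho2t^2$, $D(x)\triangleq\max_{y\in X}\|y-x\|$, and
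\[
R(x)\triangleq\frac{\|x_0-x\|^2}{2\gamma}+L_{F,\theta}\Big(D(x)S+\frac{S_2}2\Big)+(\Lambda+\rho D_f)\ell S,
\qquad R^*\triangleq R(x^*)+\|\lambda^*\|\ell S.
\]

\begin{lemma}[Basic estimates]\label{lem:basic}
Let $K\ge1$. If \eqref{eq:step} holds and $\|\lambda_k\|\le\Lambda$ for $0\le k<K$, then for every $x\in X$,
\begin{align}
K\ip{F(x,\theta^*)}{\bar x_K-x}+\frac{\|\lambda_K\|^2}{2\rho}&\le R(x)+K\,h\big(\|[f(x,\theta^*)]_+\|\big),\label{eq:main}\\
Kf(\bar x_K,\theta^*)&\le\lambda_K/\rho+L_{f,\theta}S\,\one,\label{eq:queue}\\
\|\lambda_K-\lambda^*\|^2&\le\|\lambda^*\|^2+2\rho R^*.\label{eq:dual}
\end{align}
\end{lemma}
\begin{proof}
Appendix~\ref{app:basic}.
\end{proof}

The hypothesis concerns only $k<K$, whereas \eqref{eq:dual} bounds $\lambda_K$. The bound therefore propagates.

\begin{lemma}[Bounded multipliers]\label{lem:bounded}
If \eqref{eq:step} holds and
\begin{equation}\label{eq:close}
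\Lambda\ \ge\ \|\lambda^*\|+\sqrt{\|\lambda^*\|^2+2\rho R^*},
\end{equation}
then $\|\lambda_k\|\le\Lambda$ for all $k$. Such a $\Lambda$ exists for every sufficiently small $\gamma>0$.
\end{lemma}
\begin{proof}
Appendix~\ref{app:bounded}.
\end{proof}

\begin{theorem}[Convergence rate]\label{thm}
Suppose that \eqref{eq:step} holds for some finite $\Lambda\ge\sup_k\|\lambda_k\|$, as Lemma~\ref{lem:bounded} guarantees for every sufficiently small $\gamma$. Then, for all $K\ge1$ and $\epsilon\ge0$:
\begin{enumerate}
\item[(i)] (Infeasibility)\quad $\displaystyle\one^\top[f(\bar x_K,\theta^*)]_+\le\frac1K\Big(R^*+\frac{J+\|\lambda^*\|^2}{\rho}+JL_{f,\theta}S\Big)$.
\item[(ii)] (Relaxed gap)\quad $\displaystyle\Gap_\epsilon(\bar x_K)\le\frac{\max_XR}{K}+\Lambda\epsilon+\frac\rho2\epsilon^2$.
\end{enumerate}
Both are $\mathcal O(1/K)$ when $\epsilon$ is the right-hand side of (i).
\end{theorem}
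\begin{proof}
Appendix~\ref{app:thm}.
\end{proof}

\begin{remark}
Line 7 enters only through $S<\infty$, so any estimator in $\Theta$ with summable errors may replace it. For line 7 itself, nonexpansiveness of $\Pi_\Theta$ gives $\delta_{k+1}^2\le(1-2\eta_k\mu_H+\eta_k^2L_H^2)\delta_k^2$. Hence $S<\infty$ for any constant $\eta_k\in(0,2\mu_H/L_H^2)$.
\end{remark}

We now translate the theorem into the notation of \cite{DAHJ}. Their step-size rule is
\begin{equation}\label{eq:theirstep}
1/\gamma>\rho C_1+C_2(\|\lambda^*\|+D_\Lambda)+2L_{F,x}+L_{F,\theta}.
\end{equation}
There $D_\Lambda$ is first an explicit number, constructed in the proof of their Lemma 4.4, and is then redefined as $\sup_k\|\lambda_k-\lambda^*\|$ for their theorem. With $D_X=D(x^*)$ and $\epsilon=C_{\rm feas}/K$, that theorem states
\begin{equation}\label{eq:printed}
\one^\top[f(\bar x_K,\theta^*)]_+\le\frac{C_{\rm feas}}K,\qquad
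\Gap_\epsilon(\bar x_K)\le\frac CK+D_\Lambda\epsilon+\frac\rho2\epsilon^2 .
\end{equation}
Here $C_{\rm feas}=C+(J+\|\lambda^*\|^2)/\rho$, and $C$ denotes their $C_T'+C_R'(x,0)$, namely
\begin{align*}
C={}&\frac{D_X^2}{2\gamma}+L_{F,\theta}(D_XS+S_2)+2\big(D_\Lambda+\|\lambda^*\|+\sqrt J\rho D_f\big)\ell S\\
&+2L_{F,\theta}D_XD_\Theta+2\big(L^\Phi_{x\theta}D_X+L^\Phi_{\lambda\theta}D_\Lambda\big)S+\frac\rho2\ell^2S_2 .
\end{align*}
In the second line, $D_\Theta=\max_\Theta\|\theta-\theta^*\|$, and $L^\Phi_{x\theta}$, $L^\Phi_{\lambda\theta}$ are Lipschitz constants in $\theta$ of $\nabla_x\Phi_\rho$, $\nabla_\lambda\Phi_\rho$.

\begin{corollary}[Theorem 4.5 of \cite{DAHJ}]\label{cor}
Let $\gamma$ satisfy \eqref{eq:theirstep} with either meaning of $D_\Lambda$. Then the multipliers are bounded and Theorem~\ref{thm} applies. Moreover, \eqref{eq:printed} holds for every $\epsilon\ge0$ after these corrections:
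\begin{enumerate}
\item[(a)] in the gap bound, $D_X$ is the diameter of $X$;
\item[(b)] in the gap bound, the coefficient of $\epsilon$ is $\sup_k\|\lambda_k\|$, which is at most $2D_\Lambda$;
\item[(c)] in the infeasibility bound, $JL_{f,\theta}S$ is added to $C_{\rm feas}$.
\end{enumerate}
Alternatively, \eqref{eq:printed} holds exactly as printed if its constants are evaluated with $D_X=\operatorname{diam}X$ and any $D_\Lambda\ge\max\{\sqrt J,\sup_k\|\lambda_k\|\}$.
\end{corollary}
\begin{proof}
Appendix~\ref{app:cor}.
\end{proof}

The corrections reflect how the symbols are used in \cite[Appendix E]{DAHJ}. There $D_X$ bounds $\|x_0-x\|$ for all $x\in X$, $D_\Lambda$ bounds $\|\lambda_k\|$, and $2D_\Lambda$ bounds the distance from $\lambda_{k+1}$ to the test multiplier.

\section{Examples}\label{sec:examples}
The following instances show that, with $D_\Lambda=\sup_k\|\lambda_k-\lambda^*\|$, none of (a)--(c) can be omitted. Each has $J=1$, $H(\theta)=\theta$, $\theta^*=0$, $C_2=0$ and $\rho=1/L^\Phi_{\lambda\theta}=1$, and each satisfies all hypotheses of \cite{DAHJ}. For numerical experiments with the algorithm, see \cite[Section 5]{DAHJ}.

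\paragraph{(a) The diameter.}
Let $X$ be the unit disc in $\R^2=\mathbb C$, $F(x,\theta)=-ix$ and $f=\theta-1$. Take $\Theta=[0,1]$, $\theta_0=0$, $\gamma=\frac14$ and $x_0=\frac34$. Then $x^*=0$ and $\lambda_k=\lambda^*=0$. Inequalities \eqref{eq:energy} and \eqref{eq:onestep} below, at $x=0$, give $|x_k|^2\le\frac43|x_0|^2<1$, so the projection never acts. Thus $x_{k+1}=x_k+\frac i4(2x_k-x_{k-1})$. The characteristic roots $(2\pm\sqrt3+i)/4$ lie in the open unit disc, and summing the recursion gives $|\sum_{k\ge1}x_k|=3$. Hence $K\,\Gap_\epsilon(\bar x_K)=K|\bar x_K|\to3$. With $D_X=D(x^*)=1$, \eqref{eq:printed} would bound this limit by $2$.

\paragraph{(b) The coefficient of $\epsilon$.}
Let $X=[1,2]\times[-1,1]$, $F(x,\theta)=2(x^{(2)},-x^{(1)})$ and $f=x^{(2)}+\theta$. Take $\Theta=[0,4]$, $\theta_0=4$, $\eta_k=1$, $\gamma=\frac16$ and $x_0=(2,0)$. Then $x_k=(2,0)$ and $\lambda_k=4$ for all $k\ge1$. For the KKT pair $x^*=(1,0)$, $\lambda^*=2$, we have $D_\Lambda=2$. Once $\epsilon=C_{\rm feas}/K\le1$, the point $x=(2,\epsilon)$ shows that $\Gap_\epsilon(\bar x_K)\ge4\epsilon$. The bound in \eqref{eq:printed} is at most $3\epsilon+\epsilon^2/2<4\epsilon$.

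\paragraph{(c) The learning term.}
For small $a>0$, let $X=[-a,a]$, $\Theta=[0,a]$, $\eta_k=\eta=a^2$, $F(x,\theta)=2\eta\theta$ and $f=x-\theta$. Take $\gamma=\frac12$, $\theta_0=a$, $x_0=(1-\eta)a$ and $x^*=\lambda^*=0$. Induction gives $\theta_k=(1-\eta)^ka$, $x_k=\theta_k-\eta\theta_{k-1}$ and $\lambda_k=0$. Hence $S=1/a$, and $K[f(\bar x_K,0)]_+\to(1-2a^2)/a$ as $K\to\infty$. This limit is unbounded as $a\to0$. In contrast, $C_{\rm feas}$ stays bounded, since $D_\Lambda=0$, $S_2\le1$, $L^\Phi_{x\theta}=1$ and $D_X,D_\Theta,D_f\le2a$.

\newpage
\appendix
\section*{Technical Proofs}

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
Fix $x\in X$ and $0\le k<K$. Write $d_k=\|x_{k+1}-x_k\|$, $\beta=\rho C_1+C_2\Lambda$ and $L=L_{F,x}+L_{F,\theta}$.

\paragraph{The penalty.}
We have $\nabla\Phi_k=\mathbf Jf(\cdot,\theta_k)^\top p_k$, where $p_k=[\lambda_k+\rho f(\cdot,\theta_k)]_+$ satisfies
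\begin{equation}\label{eq:p}
\|p_k(y)\|\le\|\lambda_k\|+\rho\|[f(y,\theta_k)]_+\|\le\Lambda+\rho D_f\qquad\forall y\in X.
\end{equation}
The Jacobian is $C_2$-Lipschitz and bounded by $M_{\nabla f}$, and $p_k$ is $\rho\sqrt JL_{f,x}$-Lipschitz. So $\nabla\Phi_k$ is Lipschitz with constant $C_2(\Lambda+\rho D_f)+\rho\sqrt JL_{f,x}M_{\nabla f}=\beta$. Convexity and the descent lemma give the first inequality below, and \eqref{eq:drift} and \eqref{eq:p} give the second:
\begin{equation}\label{eq:pen}
\begin{aligned}
\ip{\nabla\Phi_k(x_k)}{x_{k+1}-x}+\frac\beta2d_k^2
&\ge\Phi_k(x_{k+1})-\Phi_k(x)\\
&\ge\frac{\|\lambda_{k+1}\|^2-\|\lambda_k\|^2}{2\rho}-h\big(\|[f(x,\theta_k)]_+\|\big).
\end{aligned}
\end{equation}

\paragraph{The operator.}
Let $u_0=0$, $w_0=0$, and
\[
u_{k+1}=F(x_{k+1},\theta^*)-F(x_k,\theta_k),\qquad w_{k+1}=\tfrac12\big(L_{F,x}d_k^2+L_{F,\theta}\delta_k^2\big).
\]
Since $\|u_{k+1}\|\le L_{F,x}d_k+L_{F,\theta}\delta_k$, Young's inequality gives
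\begin{equation}\label{eq:young}
|\ip{u_i}{z}|\le w_i+\tfrac L2\|z\|^2\qquad\forall i\ge0,\ z\in\R^n.
\end{equation}
Also $\|r_k-u_k\|\le L_{F,\theta}\delta_k$, because $r_k-u_k$ is $F(x_k,\theta_k)-F(x_k,\theta^*)$ for $k\ge1$ and zero for $k=0$. Now write
\[
F(x_k,\theta_k)+r_k=F(x_{k+1},\theta^*)-u_{k+1}+u_k+(r_k-u_k).
\]
Monotonicity and \eqref{eq:young}, with $i=k$ and $z=x_{k+1}-x_k$, yield
\begin{equation}\label{eq:op}
\begin{aligned}
\ip{F(x_k,\theta_k)+r_k}{x_{k+1}-x}\ge{}&\ip{F(x,\theta^*)}{x_{k+1}-x}-\ip{u_{k+1}}{x_{k+1}-x}\\
&+\ip{u_k}{x_k-x}-w_k-\tfrac L2d_k^2-L_{F,\theta}D(x)\delta_k .
\end{aligned}
\end{equation}

\paragraph{Proof of \eqref{eq:main}.}
The projection in line 5 satisfies
\[
\ip{F(x_k,\theta_k)+r_k+\nabla\Phi_k(x_k)}{x_{k+1}-x}\le\frac{\|x_k-x\|^2-\|x_{k+1}-x\|^2-d_k^2}{2\gamma}.
\]
By \eqref{eq:young} and \eqref{eq:step}, for every $i\ge0$,
\begin{equation}\label{eq:energy}
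E_i\triangleq\frac{\|x_i-x\|^2}{2\gamma}-\ip{u_i}{x_i-x}+w_i\ \ge\ \frac{1/\gamma-L}2\|x_i-x\|^2\ \ge\ 0 .
\end{equation}
Insert \eqref{eq:pen} and \eqref{eq:op} into the projection inequality, and add and subtract $w_{k+1}$ to form $E_{k+1}$. The remaining coefficient of $d_k^2$ on the right is $\frac12(\beta+L+L_{F,x}-1/\gamma)$, which is nonpositive by \eqref{eq:step}. Therefore
\begin{equation}\label{eq:onestep}
\begin{aligned}
&\ip{F(x,\theta^*)}{x_{k+1}-x}+\frac{\|\lambda_{k+1}\|^2-\|\lambda_k\|^2}{2\rho}\\
&\qquad\le E_k-E_{k+1}+L_{F,\theta}\big(D(x)\delta_k+\tfrac12\delta_k^2\big)+h\big(\|[f(x,\theta_k)]_+\|\big).
\end{aligned}
\end{equation}
Since $h$ is $(\Lambda+\rho D_f)$-Lipschitz on $[0,D_f]$, replacing $\theta_k$ by $\theta^*$ in the last term costs at most $(\Lambda+\rho D_f)\ell\delta_k$. Sum over $k<K$ and use $\lambda_0=0$, $E_0=\|x_0-x\|^2/(2\gamma)$ and $E_K\ge0$.

\paragraph{Proof of \eqref{eq:queue}.}
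Line 6 gives $(\lambda_{k+1}-\lambda_k)/\rho\ge f(x_{k+1},\theta_k)\ge f(x_{k+1},\theta^*)-L_{f,\theta}\delta_k\one$. Sum over $k<K$ and apply Jensen's inequality.

\paragraph{Proof of \eqref{eq:dual}.}
By \eqref{eq:kkt} and \eqref{eq:queue},
\[
K\ip{F(x^*,\theta^*)}{\bar x_K-x^*}\ge-K\ip{\lambda^*}{f(\bar x_K,\theta^*)}\ge-\ip{\lambda^*}{\lambda_K}/\rho-\|\lambda^*\|\ell S .
\]
Thus \eqref{eq:main} at the feasible point $x^*$ gives $\|\lambda_K\|^2-2\ip{\lambda^*}{\lambda_K}\le2\rho R^*$. Add $\|\lambda^*\|^2$ to both sides.\qed

\section{Proof of Lemma~\ref{lem:bounded}}\label{app:bounded}
We have $\lambda_0=0$. If $\|\lambda_k\|\le\Lambda$ for all $k<K$, then \eqref{eq:dual} and \eqref{eq:close} give $\|\lambda_K\|\le\Lambda$, which completes the induction. For existence, take $\Lambda=\gamma^{-2/3}$. As $\gamma\to0$, the right-hand side of \eqref{eq:step} is $\mathcal O(\gamma^{-2/3})$ and that of \eqref{eq:close} is $\mathcal O(\gamma^{-1/2})$, so both conditions eventually hold.\qed

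\section{Proof of Theorem~\ref{thm}}\label{app:thm}
Lemma~\ref{lem:basic} applies for every $K$. By \eqref{eq:queue} and $\lambda_K\ge0$, we have $K\one^\top[f(\bar x_K,\theta^*)]_+\le\one^\top\lambda_K/\rho+JL_{f,\theta}S$. This gives (i), because by \eqref{eq:dual},
\[
\one^\top\lambda_K=\one^\top(\lambda_K-\lambda^*)+\one^\top\lambda^*\le J+\tfrac12\|\lambda_K-\lambda^*\|^2+\tfrac12\|\lambda^*\|^2\le J+\|\lambda^*\|^2+\rho R^*.
\]
For (ii), divide \eqref{eq:main} by $K$ and use $\|[f(x,\theta^*)]_+\|\le\one^\top[f(x,\theta^*)]_+\le\epsilon$.\qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
\paragraph{Step-sizes.}
If $C_2=0$, then \eqref{eq:theirstep} gives \eqref{eq:step} for every $\Lambda$. Condition \eqref{eq:close} holds for large $\Lambda$, since $R^*$ is affine in $\Lambda$. Now let $C_2>0$, and define $\Lambda=\|\lambda^*\|+t$ by equality in \eqref{eq:step}, so that $t>D_\Lambda$. If $D_\Lambda=\sup_k\|\lambda_k-\lambda^*\|$, then $\Lambda$ already bounds the multipliers.

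Otherwise $D_\Lambda=B+\sqrt A$, with $A$ and $B$ as defined in \cite[Appendix D]{DAHJ}. Write $d=\|x_0-x^*\|$ and $L_0=\rho C_1+C_2\|\lambda^*\|+2L_{F,x}+L_{F,\theta}$. Those definitions give $B=2\rho C_2d^2+8\rho\ell S$ and, on dropping nonnegative terms,
\[
A\ge2\|\lambda^*\|^2+2\rho L_0d^2+4\rho L_{F,\theta}\big(D(x^*)S+2S_2\big)+8\rho\big(\|\lambda^*\|+\rho D_f\big)\ell S .
\]
Since $1/\gamma=L_0+C_2t$ and $t\ge B+\sqrt A$,
\begin{align*}
\|\lambda^*\|^2+2\rho R^*
&=\|\lambda^*\|^2+\rho(L_0+C_2t)d^2+\rho L_{F,\theta}\big(2D(x^*)S+S_2\big)\\
&\quad+2\rho\big(t+2\|\lambda^*\|+\rho D_f\big)\ell S\ \le\ A+Bt\ \le\ t^2 .
\end{align*}
This is \eqref{eq:close}, so Lemma~\ref{lem:bounded} applies.

\paragraph{Constants.}
In every case we may now decrease $\Lambda$ to $\sup_k\|\lambda_k\|$, which preserves \eqref{eq:step}. With $D_\Lambda=\sup_k\|\lambda_k-\lambda^*\|$ and $\lambda_0=0$, we have $\Lambda\le D_\Lambda+\|\lambda^*\|\le2D_\Lambda$. Comparing term by term with the first line of $C$ gives
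\[
R(x)+\|\lambda^*\|\ell S+D_\Lambda\ell S\le C\qquad\text{whenever }D(x)\le D_X .
\]
Theorem~\ref{thm} now yields \eqref{eq:printed} with corrections (a)--(c). The same comparison holds for any $D_\Lambda\ge\max\{\sqrt J,\Lambda\}$. In that case $JL_{f,\theta}S\le D_\Lambda\ell S$ and $\Lambda\epsilon\le D_\Lambda\epsilon$, so (b) and (c) are not needed.\qed

\end{document}
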